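# Adversarially Robust Predictions Are Explained by Shallow Decision Trees, Even When They Are Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably robust boosted trees, which split on individual pixels, are competitive with provably robust convolutional networks under large $l_\infty$-perturbations. We ask whether $l_\infty$-robustness by itself forces every prediction to rest on a few pixels. For independent continuous features, junta theorems say so for typical predictions, but reaching predictions of probability $\alpha$ in this way takes at least $(1/\alpha)^{\Omega(1)}$ features. We show that $\mathrm{polylog}(1/\alpha)$ features suffice, for every classifier and in every dimension. Our main theorem states that for any $E\subseteq[0,1]^d$ of volume at least $e^{-L}$, one can fix $(L/\eta)^{O(\eta^{-1}\log\eta^{-1})}$ coordinates so that 99% of the remaining cube is within $l_\infty$-distance $\eta$ of $E$. The exponent of $L$ is optimal up to the factor $\log\eta^{-1}$. Consequently, all robust predictions outside a set of volume $\alpha$ lie in nearly pure leaves of depth $\mathrm{polylog}(1/\alpha)$. Moreover, any distribution with density at most $1/\alpha$ is turned by a small perturbation into a mixture of such leaves, for which a tree ensemble is Bayes optimal.

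## 1 Introduction

Andriushchenko and Hein [1] trained boosted trees with a certified upper bound on the robust loss and obtained robust test errors close to those of certified convolutional networks. They read this as a sign that such networks are over-regularized, to the point of being no better than rules on individual pixel values. They also observed that some of their models use very few pixels, and argued for explanations of single predictions. This raises a question about all classifiers: does robustness itself force a prediction to rest on a few features?

Some assumption on the data is needed, since on $\{0,1\}^d$ every labeling is robust at any radius below $1/2$. For independent continuous features, Austin [2] proved an analogue of Friedgut's junta theorem [3]: an $l_\infty$-Lipschitz function is close to a function of a dimension-free number of coordinates (see also [4, 5]). This is a statement about typical inputs. It says nothing about a class that is rarer than the approximation error, and structured inputs are exponentially rare under a product distribution. To see a class of probability $e^{-L}$, a junta, or even a single adaptive tree, can need $e^{\Omega(L)}$ features (Proposition 2). Low-degree polynomials approximate robust classifiers more economically [6], but their terms cancel, and no single term explains a prediction.

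The same difficulty is known in the analysis of Boolean functions, where Kahn and Kalai [7] raised the problem of describing rare sets that expand slowly. Global hypercontractivity [8] is effective when the bias of the bits is small or is multiplied by a large constant. The sunflower and threshold theorems [9, 10] multiply the bias by a logarithmic factor. A small $l_\infty$-perturbation corresponds instead to a small *additive* change of a constant bias. We are not aware of an earlier bound that is subexponential in $L$ in this regime.

**Contributions.** We prove a bound that is polynomial in $L$ (Theorem 1) and show that its exponent is nearly optimal (Proposition 1). It has three consequences.

- Almost every robust prediction of any classifier lies in a shallow, nearly pure leaf (Theorem 2).
- Any distribution with density at most $e^L$ is a small perturbation away from a nonnegative ensemble of trees of depth $\mathrm{poly}(L)$ (Theorem 3).
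- On the Boolean cube, we obtain a sharp threshold theorem and a coalition theorem for sets of measure $\exp(-d^{c})$ (Corollary 1).

The proof borrows three ideas. Hypercontractivity is used to dispose of rarely influential coordinates, as in Kahn, Kalai and Linial [11]. We optimize over restrictions with a penalty per fixed coordinate, as in the decompositions of dense distributions in [12, 13]. Finally, a maximizer of a functional inequality passes the inequality on to a tilted measure, which is familiar from entropic formulations of hypercontractivity [14]. The new step is to combine them: we construct a measure that lives next to the rare set, is itself hypercontractive, and has no influential coordinate. Relative to this measure the set is no longer rare.

## 2 Robust Classifiers and Leaves of Decision Trees

In this section we fix the notation and state the main result.

**Robustness.** Let $\mu$ be the uniform measure on $[0,1]^d$. All sets are assumed to be Lebesgue measurable. Distances are in the $l_\infty$-norm, and $E^r$ is the set of points of the cube at distance at most $r$ from $E$. A classifier $F$ is *$\epsilon$-robust at $x$ with label $y$* if $F(z)=y$ for all $z\in[0,1]^d$ with $\|z-x\|_\infty\le\epsilon$. Its robust test error $\mathrm{RTE}_\epsilon(F)$ is the probability that this fails for a random example $(x,y)$.

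**Leaves.** Given $\eta$, divide $[0,1]$ into $\lceil5/\eta\rceil$ equal intervals. A *leaf of width $k$* is a box that confines each of at most $k$ coordinates to one of these intervals. It is a leaf of a decision tree with at most $2k$ coordinate-aligned splits.

**Main result.** For $L\ge1$ and $\eta,\gamma\in(0,\frac12]$, and with a sufficiently large absolute constant $C$, put
$$K(L,\eta,\gamma)=\Big(\frac{L}{\eta\gamma}\Big)^{\frac C\eta\ln\frac1\eta}.$$

**Theorem 1.** *Let $E\subseteq[0,1]^d$ be compact with $\mu(E)\ge e^{-L}$. Then there are $S\subseteq[d]$ with $|S|\le K(L,\eta,\gamma)$ and $u\in[0,1]^S$ such that*
$$\mu\big(E^\eta\mid x_S=u\big)\ge1-\gamma .$$

For example, let $E$ be a set on which $F$ is $\epsilon$-robust with label $y$. Then writing one fixed pattern into $K$ pixels makes $F$ predict $y$, robustly at radius $\epsilon-\eta$, on almost all inputs. Through the quantile transform, the theorem also holds for independent features with densities at least $\rho$ on $[0,1]$, with $K(L,\rho\eta,\gamma)$ coordinates.

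## 3 Reaching a Rare Set by Fixing Few Features

This section proves Theorem 1. Let $f(x)=\mathrm{dist}(x,E)$ and set
$$m=\lceil5/\eta\rceil\ge10,\qquad \delta=\frac1m,\qquad \beta=\frac{\delta}{24\ln m},\qquad q=2+\beta,\qquad \kappa=\frac{\delta}{12},$$
$$\theta=\frac{mL}{\gamma},\qquad \tau=\theta^{-68/\beta},\qquad \lambda=\tau\,\theta^{-29}.$$

Let $I_1,\dots,I_m$ be the equal subintervals of $[0,1]$. We observe a uniform point $x$ through an erasure channel. Independently for each $i$, the observation $v_i$ is $*$ with probability $\delta$, and otherwise it is the index of the interval containing $x_i$. Let $Q$ be the joint law of $(x,v)$, and let $Tg(v)=\mathbb E_Q[g(x)\mid v]$. All $L^p$-norms refer to $Q$. We use the following form of hypercontractivity, proved in Appendix A.

**Lemma 1.** *(a) In every dimension, $\|Tg\|_{2+2\beta}\le\|g\|_2$.*

*(b) Let $h_1,\dots,h_m\ge0$ have mean $h_*>0$ and mean square $\sigma^2$, and put $s=1-h_*^2/\sigma^2$. Then*
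$$\delta h_*^q+\frac{1-\delta}{m}\sum_th_t^q\le\sigma^q\Big(1-\frac{\delta s}2\Big).$$

### 3.1 A Hypercontractive Measure next to the Rare Set

For $S\subseteq[d]$ and $u\in[0,1]^S$, define
$$M(S,u)=\max_{\|g\|_2=1}\big\|T\big(e^{-\theta f(u,\cdot)}g\big)\big\|_q ,$$
where $g$ and $T$ refer to the coordinates outside $S$. The operator has finite rank and preserves positivity, so the maximum is attained at some $g\ge0$. Also, $M(S,u)$ is continuous in $u$. Lemma 1(a) gives $M(S,u)\le1$, and the choice $g=\mathbb 1_E/\sqrt{\mu(E)}$ gives $M(\emptyset)\ge e^{-L/2}$.

Choose $(S,u)$ to maximize $M(S,u)e^{-\lambda|S|}$, and write $M=M(S,u)$. Then
$$|S|\le\frac L{2\lambda},\qquad M\ge e^{-L/2},\qquad M\big(S\cup\{i\},(u,t)\big)\le e^\lambda M\quad\text{for } i\notin S,\ t\in[0,1].\tag{1}$$
Since $1/\beta=24m\ln m$, we have $|S|\le\theta^{30+68/\beta}\le K(L,\eta,\gamma)$. We show that this pair $(S,u)$ satisfies the theorem. From now on $x$ ranges over the $n=d-|S|$ free coordinates, and $f$ stands for $f(u,\cdot)$.

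Let $w=e^{-\theta f}$, let $g\ge0$ be a maximizer, and define
$$a=\frac{wg}M,\qquad h=Ta,\qquad c(x)=\mathbb E_Q\big[h(v)^{q-1}\mid x\big].$$
Then $\|h\|_q=1$. By Hölder's inequality, every $g'$ of unit norm satisfies $\mathbb E_Q[g'wc]=\mathbb E_Q[h^{q-1}T(wg')]\le M$, with equality for $g'=g$. Hence $wc=Mg$, that is,
$$g=\frac{wc}M,\qquad a=\frac{w^2c}{M^2}.\tag{2}$$
Since $h(*,\dots,*)>0$, the function $c$ is positive, and so are $g$, $a$ and $h$.

Our measure is
$$dP(x,v)=a(x)\,h(v)^{q-1}\,dQ(x,v).$$
Its marginals have densities $g^2$ and $h^q$ with respect to those of $Q$. Expectations without a subscript are taken under $P$.

**The measure is hypercontractive.** For bounded $\varphi$ we have $\mathbb E[\varphi(x)\mid v]=T(a\varphi)(v)/h(v)$. Thus
$$\mathbb E\big|\mathbb E[\varphi\mid v]\big|^q=\|T(a\varphi)\|_q^q\le\|g\varphi\|_2^q=(\mathbb E\varphi^2)^{q/2},$$
where the inequality is the definition of $M$. In particular, for every event $B$ that depends only on $x$,
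$$\mathbb E\big[P(B\mid v)^q\big]\le P(B)^{1+\beta/2}.\tag{3}$$
No factor $e^L$ appears here. This is the source of the exponential saving.

**The measure is close to $E$ and has small relative entropy.** Let $D=\mathrm{KL}(P\|Q)$, and let $D_x=\mathbb E\ln g^2$ and $D_v=\mathbb E\ln h^q$ be the relative entropies of the marginals. By the definition of $P$,
$$D=\tfrac12D_x+\big(1-\tfrac1q\big)D_v-\theta\,\mathbb Ef+\ln\tfrac1M.\tag{4}$$
Put $p=2+2\beta$. Hölder's inequality and Lemma 1(a) give $\mathbb E_Q[g\,h^{q(1-1/p)}]\le1$. The Donsker–Varadhan inequality then yields $\frac12D_x+(1-\frac1p)D_v\le D$. Together with (1) and (4),
$$\theta\,\mathbb Ef+\big(\tfrac1q-\tfrac1p\big)D_v\le\tfrac L2 .$$
As $\frac1q-\frac1p\ge\beta/9$, we get $D_v\le9L/(2\beta)$. Using $D_x\le D$ in (4) gives $D\le L+2D_v$. With Markov's inequality for $f$, we obtain
$$P\big(f(x)>\delta\big)\le\frac\gamma2,\qquad D\le\frac{10L}\beta\le240\,m^2L.\tag{5}$$

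### 3.2 With High Probability No Coordinate Is Biased

Fix a coordinate $i$. Write $h_t$ and $h_*$ for $h$ evaluated at $v_i=t$ and at $v_i=*$. These are functions of $v_{-i}$, and $h_*=\frac1m\sum_th_t$. The *bias* of coordinate $i$ is
$$r_i(v_{-i})=\max_{t\in[m]}\Big|\frac{h_t}{h_*}-1\Big|.$$
Let $A_i=\{r_i>2\kappa\}$. The goal of this subsection is to prove
$$\sum_{i=1}^nP(A_i)\le\frac{\delta\gamma}2.\tag{6}$$
We repeatedly use $h_t\le mh_*$ and $q\le3$. They imply
$$P(v_i=*\mid x,v_{-i})\ge\frac{\delta}{\delta+(1-\delta)m^{q-1}}\ge m^{-3}.\tag{7}$$

**Step 1: each bias is small on average.** For $t\in[m]$, the function $h_t$ is the average over $x_i\in I_t$ of $T_{-i}\,a(x_i,\cdot)$, where $T_{-i}$ acts on the other coordinates. By (1), $\|T_{-i}\,a(x_i,\cdot)\|_q\le e^\lambda\|g(x_i,\cdot)\|_2$. Hence $\frac1m\sum_t\|h_t\|_q^2\le e^{2\lambda}$.

Define $\sigma$ and $s$, as functions of $v_{-i}$, as in Lemma 1(b). The triangle inequality in $L^{q/2}$ gives $\mathbb E_Q\sigma^q\le e^{q\lambda}\le1+6\lambda$. The left side of Lemma 1(b) is exactly the density of $v_{-i}$ under $P$. Therefore $\mathbb E_Q\sigma^q\ge1+\frac\delta2\mathbb Es$, and so $\mathbb Es\le12m\lambda$. Finally, $r_i^2\le ms\sigma^2/h_*^2\le m^2s$. Thus
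$$P(A_i)\le\frac{12m^3\lambda}{4\kappa^2}\le\theta^8\lambda.\tag{8}$$

**Step 2: the total squared bias is bounded.** If $v_i=*$, then $P(x_i\in I_t\mid v)=h_t/(mh_*)$. This law is at total variation distance at least $r_i/m$ from the uniform one. The measure $Q(\cdot\mid v)$ is a product, so superadditivity of relative entropy and Pinsker's inequality give
$$\sum_i\mathbb E\big[r_i^2\,\mathbb 1_{v_i=*}\big]\le m^2D.\tag{9}$$

**Step 3: few coordinates are biased before the erasures.** Let $B_i$ be the event that $\sup_{x_i}a>(1+\kappa)\inf_{x_i}a$. It depends only on $x_{-i}$. We bound $\sum_iP(B_i)$ by treating the two factors of $a\propto w^2c$ separately.

For the factor $c$, put $c_*=\mathbb E_Q[h_*^{q-1}\mid x_{-i}]$. For $x_i\in I_t$,
$$\frac{c(x)}{c_*}=\mathbb E\Big[\delta+(1-\delta)\big(h_t/h_*\big)^{q-1}\ \Big|\ x,\ v_i=*\Big].$$
The conditional law of $v_{-i}$ in this formula does not depend on $x_i$. Let $e_i(x_{-i})=\mathbb E[r_i\mid x,v_i=*]$. Since $|z^{q-1}-1|\le2m|z-1|$ on $[0,m]$,
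$$\delta\le c/c_*\le m^2,\qquad |c/c_*-1|\le2m\,e_i.\tag{10}$$
By (7), Jensen's inequality and (9), we have $\sum_i\mathbb Ee_i^2\le m^5D$.

For the factor $w^2$, put $o_i(x_{-i})=1-\min_{x_i}w^2/\max_{x_i}w^2$. By (2), the density of $x_i$ given $x_{-i}$ under $P$ is proportional to $w^2c^2$. By (10), it is at least $m^{-6}w^2/\int w^2dx_i$. Hence
$$2\theta\,\mathbb E\big[|\partial_if|\ \big|\ x_{-i}\big]\ \ge\ m^{-6}\,\frac{\int|\partial_i(w^2)|\,dx_i}{\int w^2\,dx_i}\ \ge\ m^{-6}o_i .$$
The function $f$ is 1-Lipschitz for the $l_\infty$-norm, so $\sum_i|\partial_if|\le1$ almost everywhere. It follows that $\sum_i\mathbb Eo_i\le2\theta m^6$.

If $o_i\le\kappa/8$ and $2me_i\le\kappa/8$, then $a$ varies in $x_i$ by a factor of at most $(1+\kappa/8)/(1-\kappa/8)^2\le1+\kappa$, and $B_i$ does not occur. Markov's inequality and (5) now give
$$\sum_iP(B_i)\le\frac{16\,\theta m^6}\kappa+\frac{256\,m^7D}{\kappa^2}\le\theta^{19}.\tag{11}$$

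**Step 4: rare biases do not survive the erasures.** Let $a_t$ and $\bar a$ be the averages of $a$ over $x_i\in I_t$ and over $x_i\in[0,1]$. If $v_i=*$, then $h_t/h_*=\mathbb E[a_t/\bar a\mid v]$. The ratio $a_t/\bar a$ lies in $[0,m]$, and outside $B_i$ it is within $\kappa$ of 1. So $r_i\le\kappa+m\,P(B_i\mid v)$ whenever $v_i=*$. By (7) and (3),
$$P(A_i)\le m^3\,P\Big(P(B_i\mid v)>\frac\kappa m\Big)\le m^3\Big(\frac m\kappa\Big)^3P(B_i)^{1+\beta/2}\le\theta^{13}P(B_i)^{1+\beta/2}.\tag{12}$$

We apply (12) to the coordinates with $P(B_i)\le\tau$. By (11), at most $\theta^{19}/\tau$ coordinates remain, and to these we apply (8). This gives
$$\sum_iP(A_i)\le\theta^{32}\tau^{\beta/2}+\frac{\theta^{27}\lambda}\tau=2\theta^{-2}\le\frac{\delta\gamma}2,$$
which is (6).

### 3.3 From Unbiased Coordinates to a Small Perturbation

We now couple $P$ with a uniform point. Outside $A_i$, for every $t\in[m]$,
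$$P(v_i=t\mid v_{-i})=\frac{\frac{1-\delta}mh_t^q}{\delta h_*^q+\frac{1-\delta}m\sum_{t'}h_{t'}^q}\ \ge\ \frac{1-\delta}m\Big(\frac{1-2\kappa}{1+2\kappa}\Big)^3\ \ge\ \frac{(1-\delta)^2}m .$$
Reveal $v_1,\dots,v_n$ in order, and call step $i$ *regular* if $P(A_i\mid v_{<i})\le\delta$. By (6) and Markov's inequality, all steps are regular with probability at least $1-\gamma/2$. In a regular step,
$$P(v_i=t\mid v_{<i})\ge\frac{1-3\delta}m\qquad\text{for all }t\in[m].$$
So the conditional law of $v_i$ is a mixture of the uniform law on $[m]$, with weight $1-3\delta$, and a residual law.

Let $z$ be uniform on $[0,1]^n$. Independently, let $W$ contain each coordinate independently with probability $3\delta$. Generate $v$ as follows.

- In a regular step with $i\notin W$, let $v_i$ be the index of the interval containing $z_i$.
- In a regular step with $i\in W$, draw $v_i$ from the residual law.
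- In any other step, draw $v_i$ from $P(\cdot\mid v_{<i})$.

Finally draw $x$ from $P(\cdot\mid v)$. Then $(x,v)$ has law $P$.

By (5), with probability at least $1-\gamma$ all steps are regular and $f(x)\le\delta$. In that case $|x_i-z_i|\le\delta$ for all $i\notin W$, so replacing $z_W$ by $x_W$ moves $z$ into the compact set $A=\{f\le2\delta\}$. It remains to replace control of a random set of coordinates by a small perturbation of all coordinates. This is the tensorization behind the $l_\infty$-isoperimetric inequality of [15], and we prove it in Appendix B.

**Lemma 2.** *Let $A\subseteq[0,1]^n$ be compact, and let $W$ contain each coordinate independently with probability $r$. Let $A_W$ be the set of points that agree with some point of $A$ outside $W$. Then $\mu(A^r)\ge\mathbb E_W\,\mu(A_W)$.*

With $r=3\delta$ we get $\mu(A^{3\delta})\ge1-\gamma$. On $A^{3\delta}$ we have $f\le5\delta\le\eta$. This proves Theorem 1. $\square$

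## 4 Consequences for Robust Classifiers and Tree Ensembles

We first restate Theorem 1 in terms of leaves. Apply it with radius $\eta/5$. Some $x\in E$ then has $\|x_S-u\|_\infty\le\eta/5$. Let $R$ be the leaf on $S$ that contains $x$. Every $z\in R$ has $\|z_S-u\|_\infty\le2\eta/5$. So for every compact $E$ with $\mu(E)\ge e^{-L}$ there is a leaf $R$ of width $K(L,\eta/5,\gamma)$ with
$$R\cap E\ne\emptyset\qquad\text{and}\qquad\mu\big(E^{3\eta/5}\mid R\big)\ge1-\gamma.\tag{13}$$

### 4.1 Robust Predictions Lie in Shallow Leaves

A short rule that holds at an input and nearly determines the prediction is known as an anchor [16]. The next theorem shows that robust classifiers always have anchors.

**Theorem 2.** *Let $F$ be any classifier with $k\ge2$ classes, let $\eta\le\epsilon$, and let $\alpha\in(0,\frac12]$. For all $x$ outside a set of volume at most $\alpha$, the following holds. If $F$ is $\epsilon$-robust at $x$ with label $y$, then $x$ lies in a leaf $R$ of width $K(\ln(k/\alpha),\eta/5,\gamma)$ such that $F$ is $(\epsilon-\eta)$-robust with label $y$ on at least a $1-\gamma$ fraction of $R$.*

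*Proof.* Fix $y$ and suppose that the points with label $y$ for which the claim fails have volume greater than $\alpha/k$. They contain a compact set $E$ of volume at least $\alpha/k$. The classifier is $(\epsilon-\eta)$-robust with label $y$ on all of $E^\eta$. So the leaf in (13) has the required property and contains a point of $E$, a contradiction. Summing over $y$ finishes the proof. $\square$

The input $x$ need not come from a product distribution. If it is drawn from any $\nu$, the Donsker–Varadhan inequality bounds the probability of the exceptional set by $(\mathrm{KL}(\nu\|\mu)+\ln2)/\ln(1/\alpha)$. Thus leaves of width polynomial in $1+\mathrm{KL}(\nu\|\mu)$ explain all robust predictions outside a set of $\nu$-probability 1%. Their purity is still measured under $\mu$.

### 4.2 Tree Ensembles Are Bayes Optimal after a Small Perturbation

**Theorem 3.** *Let $\nu$ be a distribution on $[0,1]^d$ with density at most $e^L$. There is a mixture $\tilde\nu=\sum_R\pi_R\,\mu(\cdot\mid R)$ over leaves of width $K(L+\ln\frac2\gamma,\frac\eta5,\frac\gamma2)$, and a coupling of $x\sim\nu$ with $\tilde x\sim\tilde\nu$, such that $\|x-\tilde x\|_\infty\le\eta$ with probability at least $1-\gamma$.*

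*Proof.* Divide the cube into $\lceil5/\eta\rceil^d$ equal cells. Call two cells *close* if all their points are within distance $\eta$ of each other. For a function $\varphi$ from cells to $[0,1]$, let $\varphi^+$ at a cell be the maximum of $\varphi$ over the cells close to it. By max-flow min-cut duality, the largest probability with which $x$ and $\tilde x$ can be coupled to lie in close cells is
$$\min_\varphi\ \big(1-\mathbb E_\nu\varphi+\mathbb E_{\tilde\nu}\varphi^+\big).$$
The expression is linear in $\pi$ and convex in $\varphi$. By the minimax theorem, it suffices to find for each $\varphi$ one leaf $R$ with $\mathbb E_\mu[\varphi^+\mid R]\ge\mathbb E_\nu\varphi-\gamma$.

We may assume $\mathbb E_\nu\varphi\ge\gamma$. Let $E$ be the union of the closed cells on which $\varphi\ge\mathbb E_\nu\varphi-\gamma/2$. Then $\nu(E)\ge\gamma/2$, so $\mu(E)\ge e^{-L}\gamma/2$. Every cell that meets $E^{3\eta/5}$ is close to a cell of $E$. So the leaf from (13), with $\gamma/2$ in place of $\gamma$, satisfies
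$$\mathbb E_\mu[\varphi^+\mid R]\ge(1-\gamma/2)(\mathbb E_\nu\varphi-\gamma/2)\ge\mathbb E_\nu\varphi-\gamma.\qquad\square$$

The density $\sum_R\pi_R\mathbb 1_R/\mu(R)$ of $\tilde\nu$ is a tree ensemble with nonnegative leaf values. Dense distributions are also decomposed into nonnegative juntas in [12, 13]. There the approximation is seen only through a gadget of logarithmic size or through a limited number of queries. Here it is a coupling of all coordinates at once.

Now consider a binary problem whose two class-conditional densities are at most $e^L$, and apply Theorem 3 to both. The Bayes classifier of the perturbed problem is the sign of a weighted difference of the two new densities. It is therefore a tree ensemble $G$ of depth $\mathrm{poly}(L)$ for fixed $\eta$ and $\gamma$. For every classifier $F$,
$$\text{error of }G\text{ on the perturbed problem}\ \le\ \mathrm{RTE}_\eta(F)\text{ on the original problem}+\gamma .$$
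In this sense, a single attack of size $\eta$, which fails with probability at most $\gamma$, removes the advantage of all other models over shallow tree ensembles.

### 4.3 Boolean Features

Let $\mu_p$ be the $p$-biased product measure on $\{0,1\}^d$.

**Corollary 1.** *Let $A\subseteq\{0,1\}^d$ and $K=K(L,\eta,\gamma)$.*

*(a) If $A$ is increasing, $p+\eta\le1$ and $\mu_p(A)\ge e^{-L}$, then setting some at most $K$ coordinates to 1 raises the $\mu_{p+\eta}$-probability of $A$ to at least $1-\gamma$.*

*(b) If $A$ is arbitrary and $\mu_{1/2}(A)\ge e^{-L}$, then there is a set of at most $K+4\eta d$ coordinates with the following property: with probability at least $1-2\gamma$, a uniform assignment to the other coordinates can be completed to a point of $A$.*

*Proof.* (a) Apply Theorem 1 to $E=\{x:(\mathbb 1_{x_i\le p})_i\in A\}$. If $z\in E^\eta$, then $(\mathbb 1_{z_i\le p+\eta})_i\in A$.

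(b) Apply Theorem 1 to the closure of the same set with $p=1/2$, and let $W=\{i\notin S:|z_i-\frac12|\le\eta\}$. If $z\in E^\eta$, then the bits of $z$ agree with a point of $A$ outside $S\cup W$. The set $W$ is independent of these bits, and $|W|\le4\eta d$ with probability at least $1/2$. So some such value of $W$ has conditional failure probability at most $2\gamma$. $\square$

By (b), a coalition of $5\eta d$ coordinates can force any set of measure at least $\exp(-d^{c})$, for some $c=c(\eta)>0$ and all large $d$. The classical greedy argument [11] handles sets of polynomially small measure. The constructions of Bourgain, Kahn and Kalai [17] show that such a statement fails when $c$ is close to 1.

## 5 Tightness of the Bounds

We first show that the exponent in Theorem 1 is optimal up to the factor $\ln(1/\eta)$.

**Proposition 1.** *For $L\ge32$, $\eta\le1/4$ and $\gamma=1/2$, the conclusion of Theorem 1 can require $|S|>(L/8)^{1/(6\eta)}$.*

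*Proof.* Take $N=\lfloor L2^{b-1}\rfloor$ disjoint blocks of $b=\lfloor\ln(L/8)/(4\eta)\rfloor\ge1$ coordinates. Let $E$ be the set where every block has a coordinate of value at least $1/2$. Then $\mu(E)=(1-2^{-b})^N\ge e^{-L}$.

If $|S|\le N/2$, then at least $N/2\ge L2^b/8$ blocks are disjoint from $S$. Each of them lies entirely below $\frac12-\eta$ with probability $2^{-b}(1-2\eta)^b\ge2^{-b}e^{-4\eta b}\ge2^{-b}\cdot8/L$. Hence $\mu(E^\eta\mid x_S=u)\le1/e$ for every $u$. So we need $|S|>N/2\ge2^{b+1}\ge(L/8)^{1/(6\eta)}$. $\square$

Next we show that the leaves in Theorem 2 cannot come from a single shallow tree, and in particular not from one small set of features.

**Proposition 2.** *For arbitrarily small $\alpha$ there is a binary classifier $F$ such that every decision tree of depth at most $c\,\alpha^{-1/5}$ disagrees with $F$ on a set of $\frac18$-robust points of volume at least $\alpha$. Here $c>0$ is an absolute constant.*

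*Proof.* For large $b$, take $N=\lfloor(8/5)^b/4\rfloor$ blocks of $b$ coordinates. Let $F=+1$ exactly when some block lies entirely above $3/4$. Consider a tree of depth at most $N/4$, and let $e$ be the volume of the robust points on which it disagrees with $F$.

With probability at least $3/4$, no block of a uniform point lies entirely above $5/8$, and then $F$ is robust with label $-1$. So the tree outputs $-1$ with probability at least $3/4-e$. Now resample one random block uniformly from $(7/8,1]^b$. The new point is robust with label $+1$, and its law has density at most $8^b$. The original path through the tree reads this block with probability at most $1/4$. Thus $8^be\ge\frac12-e$, which gives $e\ge\alpha:=8^{-b}/4$. The claim follows from $8^{1/5}<8/5$. $\square$

## 6 Conclusions and Outlook

For independent continuous features, resting on few pixels is a consequence of $l_\infty$-robustness and does not depend on the architecture or the certificate. This holds even for predictions of probability $\alpha$, with $\mathrm{polylog}(1/\alpha)$ pixels per prediction. A single tree can need depth $(1/\alpha)^{\Omega(1)}$, so ensembles are the natural model for this structure.

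Our results are structural, and the constants are far too large for the radii used on image benchmarks. We also do not prove that the ensemble of Section 4.2 is itself robust. Whether an ensemble of depth $\mathrm{polylog}(1/\alpha)$ can match the robust error of every classifier up to $\alpha$, and which certificate would verify this, remains open.

## A Proof of Lemma 1

Normalize $\sigma=1$, so that $h_t\le\sqrt m$ and $h_*^2=1-s$. Let $p=2+j\beta$ with $j\in\{1,2\}$, and put $\psi(z)=z^p-1-\frac p2(z^2-1)$. Then $\psi(1)=\psi'(1)=0$. On $[0,\sqrt m]$,
$$\psi''(z)=p\big((p-1)z^{p-2}-1\big)\le3\big(e^{j\beta(1+\frac12\ln m)}-1\big)\le3\big(e^{j\delta/12}-1\big)\le\frac{j\delta}2 .$$
Hence $\psi(z)\le\frac{j\delta}4(z-1)^2$. The mean of $(h_t-1)^2$ is $2-2h_*\le2s$, so the mean of $h_t^p$ is at most $1+j\delta s/2$. Since $h_*^p\le1-s$,
$$\delta h_*^p+\frac{1-\delta}m\sum_th_t^p\le1-\delta s+\frac{j\delta s}2 .$$

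The case $j=1$ is (b). The case $j=2$ gives (a) in one dimension, because averaging $|g|$ over the intervals $I_t$ does not increase its $L^2$-norm. The general case follows by induction. For two groups of coordinates, Minkowski's inequality with $p\ge2$ gives
$$\|T_1T_2g\|_p\le\big\|\,\|T_2g\|_{L^2(x_1)}\big\|_{L^p(v_2)}\le\big\|\,\|T_2g\|_{L^p(v_2)}\big\|_{L^2(x_1)}\le\|g\|_2.\qquad\square$$

## B Proof of Lemma 2

For a compact set $B$, let $U_iB$ be its enlargement by $r$ along coordinate $i$ within the cube. Let $O_iB$ be the union of all segments of the cube in direction $i$ that meet $B$. Operators on different coordinates commute, $A^r=U_1\cdots U_nA$, and $A_W=\big(\prod_{i\in W}O_i\big)A$.

The $r$-neighborhood of a nonempty compact $J\subseteq[0,1]$ contains $(1-r)J+r[0,1]$. By the one-dimensional Brunn–Minkowski inequality, this set has length at least $(1-r)|J|+r$. Integrating over the segments in direction $i$ gives
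$$\mu(U_iB)\ge(1-r)\,\mu(B)+r\,\mu(O_iB).$$
So replacing $U_i$ by $O_i$ with probability $r$, and by the identity otherwise, does not increase the expected volume. Doing this for $i=1,\dots,n$ in turn proves the lemma. $\square$
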